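# Sharp power bounds for mesoscale two-sample testing in low-rank networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mesoscale test asks whether two samples of networks differ on a prespecified set $\mathcal S$ of node pairs, and must keep its level whatever happens elsewhere. For Gaussian edges, rectangular $\mathcal S$, and a strong, well-conditioned mean difference of known rank, MacDonald, Levina and Zhu showed that projections learned outside $\mathcal S$ recover the power of an oracle $F$-test. We show that this oracle can be beaten. For directed networks on $n$ nodes with independent Gaussian edges, whose mean difference has leverage scores at most $\ell/n$, we give a test of exact size with power within $C\ell\sqrt{|\mathcal S|/n}$ of the Neyman–Pearson bound. This holds for every $\mathcal S$, with unknown rank and arbitrary singular values, and no test achieves a better rate. Relative to the best test of exact size, the upper bound extends to exponential family edges with known dispersion, incoherent low-rank means, and variances that are comparable and not too small. We also find the exact limiting maximin power for Gaussian rectangles with sides $o(n)$ and at least order $n$ entries, when the difference has fixed rank and singular values of order $\sqrt n$ away from the spectral detection threshold. If there are singular values on both sides of that threshold, attaining the bound uses an orthogonality condition.

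## 1 Introduction

Many studies record one network per subject on a common node set and then compare two groups of subjects. The scientific question often concerns only part of the network, such as the connections between two brain systems. MacDonald, Levina and Zhu (2024), henceforth MLZ, formalized this as *mesoscale* testing: the null hypothesis says that the mean networks agree on a *hypothesis set* $\mathcal S$, and leaves them unrestricted elsewhere. Their method learns low-dimensional projections from the edges outside $\mathcal S$, then applies a Wald or $F$-test to the projected edges inside $\mathcal S$.

The main power result of MLZ is the combination of their Propositions 7 and 8. It concerns Gaussian edges, an $r\times c$ rectangle $\mathcal S$, and a mean difference of known rank $d_*$. It compares the learned test with an oracle $F$-test that is given the true singular subspaces and has $d_*^2$ numerator degrees of freedom. For fixed $r,c$ and incoherent singular vectors, MLZ conclude that the two powers merge if the singular values are comparable to each other and much larger than $\sqrt n$. This leaves open how much power a valid test can have.

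We strengthen that result in three ways.

1. **A higher benchmark, with a sharp rate.** For Gaussian edges and a mean difference with leverage scores at most $\ell/n$, the smallest possible worst-case gap to the Neyman–Pearson bound is of order $\min\{1,\ell\sqrt{|\mathcal S|/n}\}$. This holds for every $\mathcal S$, without knowledge of the rank and without conditions on the singular values (Propositions 2(a) and 3). In the asymptotic regime of MLZ, our test is strictly more powerful than their oracle whenever the non-centrality has a positive finite limit.
2. **Non-Gaussian edges.** The same upper bound holds for exponential family edges with known dispersion and incoherent means, under variance and tail conditions, relative to the best test of exact size. This covers sparse binary networks, including one network per group (Proposition 2(b) and Corollary 1).
3. **Exact power for large rectangles.** For Gaussian edges and rectangles with $rc\gtrsim n$ and $r,c=o(n)$, we bound the limiting maximin power of all valid tests against fixed-rank differences with non-critical singular values of order $\sqrt n$. A shrinkage test attains the bound, under an orthogonality condition that is vacuous unless detectable and undetectable components both occur (Proposition 4).

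Several lines of earlier work are relevant. Optimal rates for *global* two-sample network testing are given by Ghoshdastidar et al. (2020) and Jin et al. (2025); that problem has no held-out edges. Choosing a test direction from independent data is an old idea (Cox, 1975). It is developed by Hoff (2022) and by McCormack and Hoff (2022), whose cone test is essentially our second stage for Gaussian edges. Kania et al. (2026) obtain optimal testing rates, up to constants, when predictions are supplied externally. Chakraborty et al. (2026) use spiked matrix asymptotics to study the power of adaptive tests of normal means. Our lower bounds range over every way of learning from the held-out edges.

Our first-stage estimators are built from known parts. Predicting one block of a low-rank matrix from the other three appears in Owen and Perry (2009), Cai et al. (2016) and MLZ. Yan and Wainwright (2024) give sharp entrywise theory for this design when the smallest singular value is large. The shrinkage rule combines the estimator of Efron and Morris (1972) with singular value corrections of the kind studied by Gavish and Donoho (2017) and Dobriban et al. (2020). Bayes-optimal estimation of a fully observed spiked matrix is treated by Miolane (2017), and our second-moment calculations follow the sub-Gaussian method of Perry et al. (2018).

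Section 2 describes the model and the tests, Section 3 states the guarantees, and Section 4 discusses their limits. Proofs are in Appendix B.

## 2 Mesoscale testing methodology

### 2.1 Notation

We use $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The $i$th row of $U$, as a column vector, is $U_i$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$. Constants $C$ depend only on their subscripts and may change between lines.

Let $n\ge2$ and let $\mathcal S\subseteq\{1,\dots,n\}^2$ be nonempty. Let $[r]$ and $[c]$ be the sets of rows and columns that $\mathcal S$ meets, of sizes $r$ and $c$. A minus sign denotes a complement. The blocks
$$\mathcal C=[r]\times(-[c]),\qquad \mathcal D=(-[r])\times(-[c]),\qquad \mathcal R=(-[r])\times[c]$$
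are disjoint from $\mathcal S$, whether or not $\mathcal S$ is a rectangle.

### 2.2 The edge model

As in MLZ, we observe $n\times n$ matrices $A^{(g)}_k$ for $g=1,2$ and $k=1,\dots,m$, with all entries independent. Entry $(i,j)$ in group $g$ has density proportional to $\exp[\{x\Theta^{(g)}_{ij}-H(\Theta^{(g)}_{ij})\}/\phi^2]$ with respect to a fixed base measure. The natural parameter ranges over an open interval, and $\phi$ is known. Write $h=H'$, $P^{(g)}=h(\Theta^{(g)})$, and $\bar A^{(g)}$ for the group average. The null hypothesis is
$$\mathcal H_{0,\mathcal S}:\ \Theta^{(1)}_{\mathcal S}=\Theta^{(2)}_{\mathcal S}.$$
A test has *level* $\alpha$ if its rejection probability is at most $\alpha$ at every null parameter, low rank or not. It is *exact* if this probability always equals $\alpha$.

For Gaussian edges with variance $\sigma^2$, put
$$Y=\sqrt{\frac{m}{2\sigma^2}}\,(\bar A^{(1)}-\bar A^{(2)})=M+Z,\qquad \psi=\|M_{\mathcal S}\|_F^2,$$
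where $M=\mathbb EY$ and $Z$ has independent $\mathcal N(0,1)$ entries. Appendix A treats unknown $\sigma$.

### 2.3 Directional tests (Stage II)

Given weights $w\in\mathbb R^{\mathcal S}$, the test $\Psi_w$ rejects for large values of
$$\langle w,(\bar A^{(1)}-\bar A^{(2)})_{\mathcal S}\rangle .$$
It is calibrated by the null distribution conditional on $(\bar A^{(1)}+\bar A^{(2)})_{\mathcal S}$, which has no unknown parameters. Ties are randomized so that the conditional size is $\alpha$; in particular $\Psi_0\equiv\alpha$.

For binary edges, the conditional law is a product of hypergeometric distributions. For Gaussian edges and $w\neq0$, the test rejects when $\langle w,Y_{\mathcal S}\rangle>z_\alpha\|w\|_F$, and its power is
$$\Phi\big(\langle w,M_{\mathcal S}\rangle/\|w\|_F-z_\alpha\big).\tag{1}$$

### 2.4 Learning directions from held-out edges (Stage I)

**Thresholding, for arbitrary $\mathcal S$.** For an $n\times n$ matrix $Y$, let $[Y_{\mathcal D}]_{>\tau}$ retain the singular values of $Y_{\mathcal D}$ that exceed $\tau$. Define
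$$\mathbb T_\tau(Y)=\big\{Y_{\mathcal C}\,([Y_{\mathcal D}]_{>\tau})^\dagger\,Y_{\mathcal R}\big\}_{\mathcal S},$$
with $\mathbb T_\tau(Y)=0$ if $\mathcal D$ is empty. We allow any $\tau\in[C_0\sqrt n,4C_0\sqrt n]$, where $C_0$ is the absolute constant in Lemma 2.

MLZ form this product with truncation at the true rank, and keep only its singular subspaces. We keep the product itself. For Gaussian edges we use
$$w=\mathbb T_\tau(Y).\tag{2}$$
For other edges, take $v_+$ and $\mathcal P$ from Assumption 1 below. Let $\hat P^{(g)}$ be $\sqrt{v_+/m}\;\mathbb T_\tau(\sqrt{m/v_+}\,\bar A^{(g)})$ with its entries clipped to $\mathcal P$, and use
$$w=h^{-1}(\hat P^{(1)})-h^{-1}(\hat P^{(2)}).\tag{3}$$

**Shrinkage, for large Gaussian rectangles.** Let $s_1\ge s_2\ge\cdots$ be the singular values of $Y_{\mathcal D}$. Let $\hat K$ count those above $2\sqrt n+\log n$, and let $\hat U,\hat V$ hold the corresponding singular vectors. Set
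$$B_1=Y_{\mathcal C}\hat V,\quad B_2=Y_{\mathcal R}^\top\hat U,\quad \tilde B_1=B_1\{I-r(B_1^\top B_1)^{\dagger}\},\quad \tilde B_2=B_2\{I-c(B_2^\top B_2)^{\dagger}\},$$
$$w=\tilde B_1\operatorname{diag}\{(s_k^2-4n)^{-1/2}:k\le\hat K\}\,\tilde B_2^\top,\tag{4}$$
with $w=0$ if $\hat K=0$.

## 3 Theoretical guarantees

### 3.1 Test properties with fixed directions

For an alternative $\Theta=(\Theta^{(1)},\Theta^{(2)})$, let $\pi^*(\Theta)$ be the largest power at $\Theta$ of any exact test, including tests designed with knowledge of $\Theta$. The *regret* of a test $\Psi$ is $\pi^*(\Theta)-\mathbb E_\Theta\Psi$. Write $\delta(\Theta)=\Theta^{(1)}_{\mathcal S}-\Theta^{(2)}_{\mathcal S}$. The following facts come from the classical theory of conditional tests (Lehmann and Romano, 2005, Chapter 4).

**Proposition 1.**

(a) If $w$ depends only on edges outside $\mathcal S$, then $\Psi_w$ is exact.

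(b) $\pi^*(\Theta)=\mathbb E_\Theta\Psi_{\delta(\Theta)}$. For Gaussian edges, $\pi^*(\Theta)=\Phi(\sqrt\psi-z_\alpha)$, and no level-$\alpha$ test has greater power.

(c) For any $\Theta'$, the regret of $\Psi_{\delta(\Theta')}$ at $\Theta$ is at most twice the total variation distance between the laws of the edges in $\mathcal S$ under $\Theta$ and $\Theta'$.

Thus all three of our tests are exact, for every $m\ge1$ and at every sparsity level. The assumptions below concern power only.

### 3.2 Results for learned directions: arbitrary hypothesis sets

For $\ell\ge1$, let $\mathcal M(\ell)$ be the set of matrices $L+E$ such that $\|E\|_{\max}\le n^{-1/2}$ and the compact singular value decomposition $L=U\Sigma V^\top$ satisfies
$$\max_i\|U_i\|_2^2\le\ell/n,\qquad\max_j\|V_j\|_2^2\le\ell/n .$$
This forces $\operatorname{rank}(L)\le\ell$. A matrix of rank $d$ and coherence $\mu$ belongs to $\mathcal M(\mu d)$, whatever its singular values. Put
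$$\varepsilon=\ell\sqrt{|\mathcal S|/n}.$$

**Assumption 1.** All entries of $P^{(1)}$ and $P^{(2)}$ lie in a known closed interval $\mathcal P$ inside the range of $h$. There are positive numbers $v_-,v_+,b$, with $v_+$ known, such that every edge variable $A$ with mean in $\mathcal P$ satisfies
$$\operatorname{Var}(A)\ge v_-,\qquad \log\mathbb Ee^{t(A-\mathbb EA)}\le v_+t^2/2\quad\text{for }|t|\le1/b.$$
Moreover, $mnv_+\ge b^2\log^3n$.

For binary edges with probabilities in $[\gamma a_n,a_n]$ and $a_n\le1/2$, we may take $b=1$, $v_+=2a_n$ and $v_-=\gamma a_n/2$. It then suffices that $a_n\ge\log^3n/(mn)$.

Our first main result is the following pair of propositions.

**Proposition 2.** Let $\mathcal S$ be arbitrary.

(a) For Gaussian edges with $M\in\mathcal M(\ell)$, the test with weights (2) satisfies
$$\mathbb E\Psi_w\ \ge\ \Phi(\sqrt\psi-z_\alpha)-C\varepsilon .$$
If $\varepsilon^2\le1/2$ and $\psi>0$, the term $C\varepsilon$ may be replaced by $C\varepsilon^2/\min(1,\sqrt\psi)$.

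(b) Under Assumption 1, if $\sqrt{m/v_+}\,P^{(g)}\in\mathcal M(\ell)$ for $g=1,2$, then the test with weights (3) has regret at most $C\sqrt{v_+/v_-}\;\varepsilon$.

**Proposition 3.** Consider Gaussian edges, any $\mathcal S$, and any $\ell\ge1$. For every level-$\alpha$ test $\Psi$, there is a rank-one $M\in\mathcal M(\ell)$ at which
$$\mathbb E\Psi\ \le\ \Phi(\sqrt\psi-z_\alpha)-C_\alpha^{-1}\min(1,\varepsilon).$$

For Gaussian edges, one sequence of tests can therefore be asymptotically most powerful uniformly over $\mathcal M(\ell)$ if and only if $\ell^2|\mathcal S|=o(n)$.

**Remark 1.** In the asymptotic regime discussed by MLZ, $r,c,m,d_*$ and $\ell$ are bounded. Our test then has power $\Phi(\sqrt\psi-z_\alpha)-O(n^{-1/2})$, and the error is $O(1/n)$ when $\psi$ is bounded away from zero. Their oracle has power strictly below $\Phi(\sqrt\psi-z_\alpha)$ for every $\psi>0$, by uniqueness in the Neyman–Pearson lemma.

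The difference can be large. Take $d_*=6$, as in their Gaussian simulations, with $\alpha=0.05$ and $\psi=6.2$. Our limiting power is $0.80$, while their oracle has power about $0.18$ even if $\sigma$ is known.

The remainder $E$ allowed in $\mathcal M(\ell)$ lets us handle low rank on the scale of the link function.

**Corollary 1.** Consider binary edges with logistic link and $\Theta^{(g)}_{ij}=\log a_n+\langle x^{(g)}_i,y^{(g)}_j\rangle$, where $\log^3n/(mn)\le a_n\le1$. For each $g$, let $(x_i^{(g)})$ and $(y_j^{(g)})$ be two independent i.i.d. samples from distributions on the ball of radius $\rho$ in $\mathbb R^p$. The positions may be dependent across groups. If $a_n$ and $\rho$ are known, the regret of the test with weights (3), averaged over the positions, is at most $C_{\rho,p}\log^p(mn)\sqrt{|\mathcal S|/n}$.

### 3.3 Results for learned directions: large rectangles

Once $|\mathcal S|$ is of order $n$, Proposition 3 shows that some power must be lost. We now compute how much.

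**Assumption 2.** The edges are Gaussian, and $\mathcal S=[r]\times[c]$ with $r,c=o(n)$ and $rc/n\to\kappa\in(0,\infty]$. The mean is $M=n^{-1/2}X\Lambda W^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is fixed, $\lambda_1\ge\dots\ge\lambda_d>0$, and no $\lambda_k$ equals $1$. The deterministic matrices $X,W\in\mathbb R^{n\times d}$ satisfy
$$\frac{X^\top X}n\to I_d,\quad\frac{W^\top W}n\to I_d,\quad\frac{X_{[r]}^\top X_{[r]}}r\to G_1\succ0,\quad\frac{W_{[c]}^\top W_{[c]}}c\to G_2\succ0 .$$

The singular values of $M$ are then $\{\lambda_k+o(1)\}\sqrt n$, and $\psi\to\kappa\operatorname{tr}(\Lambda G_1\Lambda G_2)$. The matrices $G_1,G_2$ allow the nodes incident to $\mathcal S$ to differ from the rest.

Let $K$ be the number of $\lambda_k$ above $1$. Let $F$ be the $d\times K$ matrix with $F_{kk}=\sqrt{\lambda_k^2-1}$ and all other entries zero. Define
$$\tilde G_i=G_iF(I_K+F^\top G_iF)^{-1}F^\top G_i,\qquad \psi_*=\kappa\operatorname{tr}(\Lambda\tilde G_1\Lambda\tilde G_2).\tag{5}$$
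We set $\psi_*=0$ if $K=0$, and $\psi_*=\infty$ if $K\ge1$ and $\kappa=\infty$.

**Assumption 3.** For at least one of $G_1,G_2$, all entries $(k,k')$ with $k\le K<k'$ are zero.

This is automatic if all $\lambda_k$ exceed $1$, if none do, or if $G_1$ or $G_2$ is diagonal. Our second main result is as follows.

**Proposition 4.**

(a) Under Assumptions 2 and 3, the power of the test with weights (4) converges to $\Phi(\sqrt{\psi_*}-z_\alpha)$.

(b) Fix $r(n),c(n),\Lambda,G_1,G_2$ as in Assumption 2. For every sequence of level-$\alpha$ tests $\Psi_n$, which may depend on these quantities, there is a sequence of means satisfying Assumption 2 along which
$$\limsup_n\mathbb E\Psi_n\le\Phi(\sqrt{\psi_*}-z_\alpha).$$

For example, if $G_1=G_2=I_d$ and $\kappa<\infty$, the best achievable non-centrality is
$$\psi_*=\kappa\sum_k(\lambda_k-\lambda_k^{-1})_+^2,\qquad\text{whereas}\qquad\psi\to\kappa\sum_k\lambda_k^2 .$$
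If $\kappa=\infty$ and Assumption 3 holds, the limiting maximin power jumps from $\alpha$ to $1$ as $\lambda_1$ crosses $1$, although $\psi\to\infty$ on both sides.

**Remark 2.** Suppose $K=d$ and $\kappa<\infty$. The learned test of MLZ projects onto the column spaces of $B_1$ and $B_2$. By (9) below, its non-centrality also tends to $\psi_*$, which is strictly less than $\lim\psi$. It therefore falls short of its own oracle in this regime. It also falls short of the optimal power, because it tests all $d^2$ projected coordinates in both directions.

## 4 Discussion and future work

The held-out edges predict the signed difference on $\mathcal S$, and not only its singular subspaces. Using that prediction gives the optimal regret rate for Gaussian edges, and the optimal limiting power for the rectangles of Proposition 4. The cost is that a directional test can have power below $\alpha$ at unstructured alternatives where the held-out edges point the wrong way. Our bounds are also additive, so they do not address very small type II errors on a relative scale.

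Several cases remain open. The lower bounds are proved only for Gaussian edges. Proposition 4 excludes whole rows and columns, growing rank, and $\lambda_k=1$. Without Assumption 3, its upper bound on power still holds, but we have not shown that it is attained.

## A Methodological extension: unknown Gaussian variance

Suppose $m\ge2$, as in the power result of MLZ. Split the node pairs into two nearly equal halves. The within-group residuals give estimates $\hat\sigma_1^2$ and $\hat\sigma_2^2$, each with at least $n^2-1$ degrees of freedom. They are independent of each other and of the group averages.

Use $\hat\sigma_1$ in Stage I. In Stage II, use $\hat\sigma_2$ and the corresponding Student quantile $t_\alpha$. The test remains exact. For given weights, its power changes by at most $\mathbb E|t_\alpha\hat\sigma_2/\sigma-z_\alpha|\le C_\alpha/n$.

In (2), take $\tau=2C_0\sqrt n$. Using $\hat\sigma_1$ rescales $w$ and replaces $\tau$ by $\tau\hat\sigma_1/\sigma$, which lies in the permitted range with probability $1-O(n^{-2})$. So Proposition 2(a) holds with $C_\alpha$ in place of $C$. In (4), $Y$ is multiplied by $1+O_{\mathbb P}(1/n)$. This affects none of the limits in Appendix B.6, so Proposition 4(a) also holds.

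## B Technical proofs

### B.1 Standard inequalities

Call a random matrix $\Xi$ *$s^2$-sub-Gaussian* if $\mathbb Ee^{\langle T,\Xi\rangle}\le e^{s^2\|T\|_F^2/2}$ for all $T$.

**(I1)** If such a $\Xi$ has $k$ entries, then $\mathbb E\exp(\theta\|\Xi\|_F^2/2)\le(1-\theta s^2)^{-k/2}$ for $0\le\theta<s^{-2}$. To see this, average the definition over $T$ with independent $\mathcal N(0,\theta)$ entries.

**(I2)** The Donsker–Varadhan inequality states that $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$. Hence, if $\Xi$ is $s^2$-sub-Gaussian under $\mu$, then $\|\mathbb E_\nu\Xi\|_F^2\le2s^2\,\mathrm{KL}(\nu\|\mu)$.

**(I3)** Let $O$ be a Haar orthogonal $N\times N$ matrix, and let $T$ have rank at most $d\le N$. Then
$$\mathbb Ee^{\langle T,O\rangle}\le\exp\big[\|T\|_F^2/\{2(N-d+1)\}\big].$$
Indeed, by invariance we may take $T$ diagonal. Given the earlier columns, column $k$ of $O$ is uniform on the unit sphere of an $(N-k+1)$-dimensional space, and so is $(N-k+1)^{-1}$-sub-Gaussian.

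**(I4)** Let $Z$ be standard Gaussian and independent of a bounded $\xi$. Then
$$\mathrm{KL}\{\mathcal L(\xi+Z)\|\mathcal L(Z)\}\le\tfrac12\mathbb E\|\mathbb E[\xi\mid\xi+Z]\|_F^2 .$$
This is the Gaussian logarithmic Sobolev inequality (Gross, 1975), because the gradient of the log likelihood ratio is the posterior mean.

### B.2 Proof of Proposition 1

Part (a) follows by conditioning on the edges outside $\mathcal S$.

For (b), fix the parameters outside $\mathcal S$ at their values under $\Theta$, and average a competing exact test over those edges. Under the null, $(\bar A^{(1)}+\bar A^{(2)})_{\mathcal S}$ is complete and sufficient, so the competitor has conditional size $\alpha$ given this statistic. The conditional likelihood ratio of $\Theta$ to the null is proportional to
$$\exp\{m\langle\delta(\Theta),(\bar A^{(1)}-\bar A^{(2)})_{\mathcal S}\rangle/(2\phi^2)\}.$$
The Neyman–Pearson lemma shows that $\Psi_{\delta(\Theta)}$ is most powerful. In the Gaussian case, its power is given by (1). It is also the likelihood ratio test against the null obtained by averaging the two means on $\mathcal S$, so it is most powerful among all level-$\alpha$ tests.

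For (c), let $\Delta$ be the total variation distance. Applying (b) at $\Theta'$ gives
$$\mathbb E_\Theta\Psi_{\delta(\Theta')}\ge\mathbb E_{\Theta'}\Psi_{\delta(\Theta')}-\Delta\ge\mathbb E_{\Theta'}\Psi_{\delta(\Theta)}-\Delta\ge\pi^*(\Theta)-2\Delta.\qquad\square$$

### B.3 Proofs of Proposition 2 and Corollary 1

**Lemma 1.** Let $Y=L+E+Z$, where $\|E\|_{\max}\le n^{-1/2}$ and $Z$ has independent centered entries with variance at most $1$. Let $L=U\Sigma V^\top$, where $U,V$ each have at most $d$ orthonormal columns, $d\ge1$, and $\|U_{[r]}\|_2^2,\|V_{[c]}\|_2^2\le1/2$. Let $\tau\ge4\sqrt n$ and $\mathcal E=\{\|Z_{\mathcal D}\|_2\le\tau/4\}$. Then, for $(i,j)\in\mathcal S$,
$$\mathbb E\big[\{\mathbb T_\tau(Y)_{ij}-\mathbb EY_{ij}\}^2\,\mathbf 1_{\mathcal E}\big]\le C\big(\tau^2\|U_i\|_2^2\|V_j\|_2^2+\|U_i\|_2^2+\|V_j\|_2^2+d/n\big).$$

*Proof.* Write $D=L_{\mathcal D}$, $N=(E+Z)_{\mathcal D}$ and $Q=([Y_{\mathcal D}]_{>\tau})^\dagger$. On $\mathcal E$ we have $\|N\|_2\le\tau/2$. By Weyl's inequality, $Q$ has rank at most $d$. Also $\|Q\|_2\le1/\tau$. Since $QY_{\mathcal D}$ and $Y_{\mathcal D}Q$ are orthogonal projections, $\|QD\|_2$ and $\|DQ\|_2$ are at most $3/2$. The identity
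$$DQD-D=(Y_{\mathcal D}QY_{\mathcal D}-Y_{\mathcal D})+N-NQY_{\mathcal D}-Y_{\mathcal D}QN+NQN$$
gives $\|DQD-D\|_2\le3\tau$.

Let $a=U_{-[r]}(U_{-[r]}^\top U_{-[r]})^{-1}U_i$, and define $a'$ in the same way from $V_{-[c]}$ and $V_j$. Then $\|a\|_2^2\le2\|U_i\|_2^2$ and $\|a'\|_2^2\le2\|V_j\|_2^2$. Row $i$ of $L_{\mathcal C}$ is $a^\top D$, column $j$ of $L_{\mathcal R}$ is $Da'$, and $L_{ij}=a^\top Da'$.

Let $\zeta^\top$ be row $i$ of $(E+Z)_{\mathcal C}$, and let $\zeta'$ be column $j$ of $(E+Z)_{\mathcal R}$. The error equals
$$a^\top(DQD-D)a'+\zeta^\top QDa'+a^\top DQ\zeta'+\zeta^\top Q\zeta'-E_{ij}.$$
The variables $\zeta,\zeta',Y_{\mathcal D}$ are independent, and $\mathbb E\zeta\zeta^\top$ and $\mathbb E\zeta'\zeta'^\top$ are both $\preceq2I$. Conditionally on $Y_{\mathcal D}$, on $\mathcal E$, the second moments of the five terms are at most
$$9\tau^2\|a\|_2^2\|a'\|_2^2,\qquad\tfrac92\|a'\|_2^2,\qquad\tfrac92\|a\|_2^2,\qquad4d/\tau^2,\qquad1/n.\qquad\square$$

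**Lemma 2.** There is an absolute constant $C_0\ge4$ with the following property. Suppose the $n\times n$ matrix $Z$ has independent entries with $\log\mathbb Ee^{tZ_{ij}}\le t^2/2$ for $|t|\le t_0=(\log^3n/n)^{1/2}$. Then $\mathbb P(\|Z\|_2>C_0\sqrt n/4)\le Cn^{-2}$.

*Proof.* The entries are centered with variance at most $1$. Put $\beta=4\sqrt{n/\log n}$. Chernoff's bound at $t_0$ gives $\mathbb P(|Z_{ij}|>\beta)\le4n^{-4}$. So truncation at $\beta$ changes $Z$ with probability at most $4n^{-2}$, and recentering moves each entry by at most $2n^{-2}$.

For a matrix $Z'$ with independent centered entries of variance at most $1$ and modulus at most $2\beta$,
$$\mathbb P(\|Z'\|_2\ge C\sqrt n+t)\le2n\exp\{-t^2/(C\beta^2)\}.$$
This is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to the symmetric dilation. Take $t$ to be a large multiple of $\sqrt n$. $\square$

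*Proof of Proposition 2.* We may assume $\varepsilon^2\le1/2$, since otherwise the claims are trivial. As $r,c\le|\mathcal S|$, both $\|U_{[r]}\|_2^2$ and $\|V_{[c]}\|_2^2$ are at most $\ell|\mathcal S|/n\le1/2$. Summing Lemma 1 over $\mathcal S$ shows that, whenever $\mathbb EY\in\mathcal M(\ell)$,
$$\mathbb E\big[\|\mathbb T_\tau(Y)-\mathbb EY_{\mathcal S}\|_F^2\,\mathbf 1_{\mathcal E}\big]\le C\varepsilon^2.\tag{6}$$
Lemma 2 applies to the Gaussian $Z$ and, by Assumption 1, to $\sqrt{m/v_+}\,(\bar A^{(g)}-P^{(g)})$. In each case $\mathbb P(\mathcal E^c)\le Cn^{-2}\le C\varepsilon^2$. It remains to bound the regret conditionally on $w$.

For (a), Proposition 1(c) and Pinsker's inequality bound the conditional regret by $\|w-M_{\mathcal S}\|_F$. For the refinement, let $\vartheta$ be the angle between $w$ and $M_{\mathcal S}$, with $\vartheta=\pi/2$ if $w=0$. By (1), the conditional regret is at most
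$$\sqrt\psi\,(1-\cos\vartheta)\le2\|w-M_{\mathcal S}\|_F^2/\sqrt\psi .$$
Both claims now follow from (6).

For (b), let $v(x)$ be the variance of an edge with mean $x$. The divergence between edge laws with means $x,x'\in\mathcal P$ is
$$\int_x^{x'}\frac{u-x}{v(u)}\,du\le\frac{(x-x')^2}{2v_-}.$$
By Proposition 1(c) and Pinsker's inequality, the conditional regret is at most
$$\Big\{\frac m{v_-}\sum_g\|\hat P^{(g)}-P^{(g)}_{\mathcal S}\|_F^2\Big\}^{1/2}.$$
Clipping does not increase the error, so (6), applied to each group, completes the proof. $\square$

*Proof of Corollary 1.* Take $\mathcal P=h([\log a_n-\rho^2,\log a_n+\rho^2])$, $b=1$ and $v_+=2a_ne^{\rho^2}$. Then Assumption 1 holds with $v_+/v_-\le C_\rho$.

The function $z\mapsto h(\log a_n+z)$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}z|\le\pi/2$. By Bernstein's approximation theorem, a polynomial of degree at most $C_\rho\log(mn)$ approximates it on $[-\rho^2,\rho^2]$ to within $1/(2mn)\le\sqrt{v_+/(mn)}$. Hence $\sqrt{m/v_+}\,P^{(g)}=U\Sigma V^\top+E$ with $\|E\|_{\max}\le n^{-1/2}$. Here $U$ and $V$ are orthonormal bases for the evaluations of $d\le C_{\rho,p}\log^p(mn)$ monomials at the $x_i^{(g)}$ and at the $y_j^{(g)}$, respectively.

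The matrices $U$ and $V$ are independent. By exchangeability, $\mathbb E\|U_i\|_2^2$ and $\mathbb E\|V_j\|_2^2$ are at most $d/n$. By Markov's inequality, the norm conditions of Lemma 1 fail with probability at most $4d|\mathcal S|/n$. The bound of Lemma 1, summed over $\mathcal S$, has expectation at most $Cd^2|\mathcal S|/n$. We may assume $|\mathcal S|\le n$, and conclude as in Proposition 2(b). $\square$

### B.4 Proof of Proposition 3

In all lower bounds we take $\Theta^{(1)}=-\Theta^{(2)}$, so that $Y$ is sufficient.

**Lemma 3.** Let $M,M'$ be independent draws from a prior with bounded support. Put $\eta=\langle M,M'\rangle$ and $\eta_{\mathcal S}=\langle M_{\mathcal S},M'_{\mathcal S}\rangle$. Then every level-$\alpha$ test has average power at most
$$\alpha+\tfrac12\big\{\mathbb E[e^{\eta}(1-e^{-\eta_{\mathcal S}})]\big\}^{1/2}.$$

*Proof.* Setting $M_{\mathcal S}$ to zero gives a prior on the null. Let $L_1$ and $L_0$ be the densities of the two mixtures relative to $\mathcal L(Z)$. Gaussian integration gives $\mathbb EL_1(Z)^2=\mathbb Ee^\eta$ and $\mathbb EL_1(Z)L_0(Z)=\mathbb EL_0(Z)^2=\mathbb Ee^{\eta-\eta_{\mathcal S}}$. The total variation distance between the mixtures is at most $\frac12[\mathbb E\{L_1(Z)-L_0(Z)\}^2]^{1/2}$. $\square$

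*Proof of Proposition 3.* Let $\lambda=\frac12\min_{0\le x\le1}\Phi'(x-z_\alpha)$. Then $\lambda\le1/5$, and
$$\Phi(\sqrt\psi-z_\alpha)-\alpha\ge2\lambda\min(1,\sqrt\psi).\tag{7}$$
Put $t=\min(\ell,\sqrt n)$, and choose $\mathcal S'\subseteq\mathcal S$ of size $\min(|\mathcal S|,\lfloor n/t^2\rfloor)$.

Let $u$ be a unit vector with independent uniform signs, where $u_i^2$ is proportional to $t$ on the rows met by $\mathcal S'$ and to $1$ on the other rows. The normalizing constant lies in $[n,2n]$. Thus $u_i^2\le\ell/n$ for all $i$, $\sum_iu_i^4\le2/n$, and $u_i^2\ge t/(2n)$ on the rows of $\mathcal S'$. Construct $v$ independently in the same way from the columns.

Let $M=\lambda\sqrt n\,uv^\top\in\mathcal M(\ell)$. The value of $\psi$ is the same for every draw, and
$$\psi\ge\frac{\lambda^2t^2|\mathcal S'|}{4n}\ge\frac{\lambda^2}8\min(1,\varepsilon^2).\tag{8}$$

Here $\eta=\lambda^2n\langle u,u'\rangle\langle v,v'\rangle$, and the two inner products are independent and $(2/n)$-sub-Gaussian. By (I1),
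$$\mathbb Ee^{2\eta}\le\mathbb Ee^{4\lambda^4n\langle v,v'\rangle^2}\le(1-16\lambda^4)^{-1/2}\le1+16\lambda^4 .$$
Since $\mathbb Ee^\eta\ge1$, it follows that $\mathbb E|e^\eta-1|\le4\lambda^2$.

We have $\mathbb E\eta_{\mathcal S}=0$ and $|\eta_{\mathcal S}|\le\psi$. Therefore
$$\mathbb E[e^\eta(1-e^{-\eta_{\mathcal S}})]\le\mathbb E[e^\eta\eta_{\mathcal S}]=\mathbb E[(e^\eta-1)\eta_{\mathcal S}]\le4\lambda^2\psi .$$
By Jensen's inequality, the left side is also at most $\mathbb Ee^\eta-1\le4\lambda^2$. Lemma 3 then bounds the average power by $\alpha+\lambda\min(1,\sqrt\psi)$. By (7) and (8), some $M$ in the support has regret at least $(\lambda^2/\sqrt8)\min(1,\varepsilon)$. $\square$

### B.5 The spectrum of the held-out block

The limits in parts (i) and (ii) of the next lemma are known (Benaych-Georges and Nadakuditi, 2012). We also need part (iii), so we derive all three from the limiting spectral measure, an approach used by Noiry (2021).

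**Lemma 4.** Let $r,c=o(n)$ and $Y_{\mathcal D}=U\Sigma V^\top+Z_{\mathcal D}$. Here $U,V$ have $d$ orthonormal columns and are independent of $Z_{\mathcal D}$, and $\Sigma/\sqrt n\to\Lambda$ with $\Lambda$ as in Assumption 2. Let $\hat U,\hat V$ hold the leading $K$ singular vectors of $Y_{\mathcal D}$.

(i) $s_k/\sqrt n\to\lambda_k+\lambda_k^{-1}$ in probability for $k\le K$, and $s_{K+1}\le2\sqrt n+O_{\mathbb P}(1)$.

(ii) There is a random orthogonal $O$, commuting with $\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, such that $\Lambda U^\top\hat U$ and $\Lambda V^\top\hat V$ both equal $FO+o_{\mathbb P}(1)$.

(iii) Fix an integer $q$. Starting from index $K+1$, form $q$ consecutive *windows* of $N=\lfloor\{\min(n-r,n-c)-K\}/q\rfloor$ singular values, with singular vector matrices $\hat U_l,\hat V_l$. With probability tending to one, the singular values within each window differ by at most $\omega_q\sqrt n$, and $\|\hat V_l^\top V\|_F^2\le C_\Lambda/q$ for all $l$. The constants $\omega_q$ tend to zero as $q\to\infty$. The component of $V$ orthogonal to $\hat V,\hat V_1,\dots,\hat V_q$ is $o_{\mathbb P}(1)$.

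*Proof.* We first bound $s_{K+1}$. Let $D'$ be $U\Sigma V^\top$ minus its best rank-$K$ approximation, and let $U',V'$ hold its singular vectors. For large $n$ we have $\|D'\|_2\le\sqrt n$, and always $s_{K+1}\le\|D'+Z_{\mathcal D}\|_2$.

The Sudakov–Fernique inequality says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Vitale, 2000). For independent standard Gaussian vectors $\gamma,\gamma'$, it gives
$$\mathbb E\|D'+Z_{\mathcal D}\|_2\le\mathbb E\max_{\|u\|_2=\|v\|_2=1}\big(u^\top D'v+\gamma^\top u+\gamma'^\top v\big).$$
Put $x=\|U'^\top u\|_2$ and $y=\|V'^\top v\|_2$. Then $u^\top D'v\le\sqrt n(x^2+y^2)/2$ and $\gamma^\top u\le\|U'^\top\gamma\|_2+\|\gamma\|_2(1-x^2/2)$. The terms involving $u$ therefore total at most $\|U'^\top\gamma\|_2+\max(\|\gamma\|_2,\sqrt n)$, and similarly for $v$. So the expectation is at most $2(\sqrt n+\sqrt d+1)$. Gaussian concentration gives the bound on $s_{K+1}$.

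Next let $\mathcal Y,\mathcal Z,\boldsymbol\Lambda$ be the symmetric dilations of $Y_{\mathcal D}/\sqrt n$, $Z_{\mathcal D}/\sqrt n$ and $\Lambda$, and let $\mathcal U=U\oplus V$. Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, and $f(z)=\int(z-x)^{-1}\mu_{sc}(dx)$. Orthogonal invariance of $Z_{\mathcal D}$ and the quarter-circle law give $\mathcal U^\top(z-\mathcal Z)^{-1}\mathcal U\to f(z)I$ in probability for nonreal $z$. By the Woodbury identity,
$$\mathcal U^\top(z-\mathcal Y)^{-1}\mathcal U\to\{f(z)^{-1}I-\boldsymbol\Lambda\}^{-1}.$$
Since $f+1/f=z$, Stieltjes inversion shows that $(1/f-\theta)^{-1}$ is the transform of
$$\nu_\theta(dx)=\frac{\mu_{sc}(dx)}{1+\theta^2-\theta x}+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}(dx).$$
Consider the matrix-valued measure that puts mass $\mathcal U^\top\mathbf x\mathbf x^\top\mathcal U$ at the eigenvalue of each vector $\mathbf x$ in an orthonormal eigenbasis of $\mathcal Y$. It converges weakly in probability to $\sum_{k,\pm}e_k^\pm e_k^{\pm\top}\nu_{\pm\lambda_k}$, where $e_k^\pm=(e_k,\pm e_k)/\sqrt2$.

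Suppose $\lambda>1$ occurs $t$ times in $\Lambda$. The limiting atom at $\lambda+1/\lambda$ has rank $t$, so at least $t$ eigenvalues of $\mathcal Y$ converge to that point. By the bound on $s_{K+1}$, exactly $t$ do. This proves (i).

Let $J$ be $\mathcal U^\top$ times the matrix of the corresponding $t$ eigenvectors $(\hat u_j,\hat v_j)/\sqrt2$. Let $E_\lambda$ collect the $e_k^+$ with $\lambda_k=\lambda$. Then $JJ^\top\to(1-\lambda^{-2})E_\lambda E_\lambda^\top$, so $J=(1-\lambda^{-2})^{1/2}E_\lambda O_\lambda+o_{\mathbb P}(1)$ for some orthogonal $O_\lambda$. This proves (ii).

The empirical law of the $s_j/\sqrt n$ converges to the quarter-circle law. So the window endpoints, divided by $\sqrt n$, converge to its consecutive $q$-quantiles. Take $\omega_q$ to be twice the largest gap between these. On $[-2,2]$, the density of $\nu_\theta$ relative to $\mu_{sc}$ is at most $(1-|\theta|)^{-2}$, which gives the bound $C_\Lambda/q$. The remaining directions belong to eigenvalues tending to zero, where the limit has no atom. This proves (iii). $\square$

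### B.6 Proof of Proposition 4(a)

Assumption 2 implies $r,c\to\infty$. Write $X_{-[r]}=\sqrt n\,UT_1$ and $W_{-[c]}=\sqrt n\,VT_2$, where $U,V$ have orthonormal columns and $T_1,T_2\to I_d$. Lemma 4 applies, and $\hat K=K$ with probability tending to one. If $K=0$, then $w=0$ on this event and the power tends to $\alpha$. Suppose $K\ge1$.

By Lemma 4(ii), $B_1=X_{[r]}\{FO+o_{\mathbb P}(1)\}+Z_{\mathcal C}\hat V$. The last term is standard Gaussian and independent of $Y_{\mathcal D}$. Hence
$$\frac{X_{[r]}^\top B_1}r=G_1FO+o_{\mathbb P}(1),\qquad\frac{B_1^\top B_1}r=O^\top(I+F^\top G_1F)O+o_{\mathbb P}(1).\tag{9}$$
It follows that
$$\frac{X_{[r]}^\top\tilde B_1}r=\tilde G_1FO+o_{\mathbb P}(1),\qquad\frac{\tilde B_1^\top\tilde B_1}r=O^\top F^\top\tilde G_1FO+o_{\mathbb P}(1).$$
The corresponding statements hold for $B_2$, with the same $O$.

Let $\Gamma=\operatorname{diag}\{(\lambda_k-\lambda_k^{-1})^{-1}:k\le K\}$, which commutes with $O$. By Lemma 4(i), the diagonal matrix in (4) is $n^{-1/2}\{\Gamma+o_{\mathbb P}(1)\}$. The matrix $\Lambda_+=F\Gamma F^\top$ is $\Lambda$ with its last $d-K$ diagonal entries set to zero. Therefore
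$$\langle w,M_{\mathcal S}\rangle=\frac{rc}n\{\operatorname{tr}(\Lambda_+\tilde G_1\Lambda\tilde G_2)+o_{\mathbb P}(1)\},\qquad\|w\|_F^2=\frac{rc}n\{\operatorname{tr}(\Lambda_+\tilde G_1\Lambda_+\tilde G_2)+o_{\mathbb P}(1)\}.$$

By Assumption 3, one of $\tilde G_1,\tilde G_2$ vanishes outside its leading $K\times K$ block. So both traces equal $\operatorname{tr}(\Lambda\tilde G_1\Lambda\tilde G_2)$. They are positive, because both leading blocks are positive definite. Thus $\langle w,M_{\mathcal S}\rangle/\|w\|_F\to\sqrt{\psi_*}$ in probability, and (1) completes the proof. $\square$

### B.7 Proof of Proposition 4(b)

We bound the average power under priors for which the four limits in Assumption 2 hold in probability. This suffices. For some $\delta_n\to0$, all four errors are at most $\delta_n$ with prior probability tending to one. We can then choose a deterministic mean in that event whose power is at most the average plus $o(1)$.

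**The case $\kappa=\infty$.** Only $K=0$, that is $\lambda_1<1$, needs proof. Let $X_{[r]}=\sqrt r\,U_1G_1^{1/2}$ and $X_{-[r]}=\sqrt n\,U_2$, where $U_1,U_2$ are independent uniform orthonormal $d$-frames. Construct $W$ independently in the same way. Primes denote independent copies.

By (I3), $X^\top X'$ is sub-Gaussian with parameter
$$\frac{r^2\|G_1\|_2^2}{r-d+1}+\frac{n^2}{n-r-d+1}=\{1+o(1)\}n,$$
and the same limit holds for $W^\top W'$. Also
$$\eta\le\frac{\lambda_1^2}{2n}\big(\|X^\top X'\|_F^2+\|W^\top W'\|_F^2\big).$$
By (I1), $\mathbb Ee^{p\eta}$ stays bounded for $1<p<\lambda_1^{-2}$. By (I3) again,
$$|\eta_{\mathcal S}|\le\frac{\lambda_1^2}n\|X_{[r]}^\top X'_{[r]}\|_F\|W_{[c]}^\top W'_{[c]}\|_F=O_{\mathbb P}(\sqrt{rc}/n)=o_{\mathbb P}(1).$$
Since $1-e^{-x}\le\min(1,|x|)$, Hölder's inequality and Lemma 3 bound the average power by $\alpha+o(1)$.

**The case $\kappa<\infty$.** Let $X_{-[r]}=\sqrt n\,U$ and $W_{-[c]}=\sqrt n\,V$, where $U,V$ are uniform orthonormal $d$-frames. Let the rows of $X_{[r]}$ be $\mathcal N(0,G_1)$ and the rows of $W_{[c]}$ be $\mathcal N(0,G_2)$, with everything independent. From now on, write $X,W$ for $X_{[r]},W_{[c]}$. The blocks of $M$ are
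$$M_{\mathcal D}=\sqrt n\,U\Lambda V^\top,\quad M_{\mathcal C}=X\Lambda V^\top,\quad M_{\mathcal R}=U\Lambda W^\top,\quad M_{\mathcal S}=n^{-1/2}X\Lambda W^\top .$$

Take $\hat U,\hat V$ as in Lemma 4. Let $\hat V_\perp$, a function of $Y_{\mathcal D}$, complete $\hat V$ to an orthonormal basis. Define
$$\mathcal F=\sigma(Y_{\mathcal C},Y_{\mathcal D},Y_{\mathcal R},U^\top\hat U,V^\top\hat V),$$
which contains all the held-out data. We will show that, given $\mathcal F$, the block $Y_{\mathcal S}$ is asymptotically Gaussian with identity covariance and a mean of squared norm $\psi_*$.

*Step 1: $V$ cannot be predicted outside the leading singular vectors.* We claim that
$$\mathbb E\big\|\mathbb E[\hat V_\perp^\top V\mid\mathcal F,X]\big\|_F^2\to0.\tag{10}$$

Fix $q$ and take the windows of Lemma 4(iii). Given $Y_{\mathcal D}$, let a tuple $(O_1,\dots,O_q)$ of orthogonal $N\times N$ matrices act on $(U,V)$ by sending
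$$(\hat U_l^\top U,\ \hat V_l^\top V)\quad\text{to}\quad(O_l\hat U_l^\top U,\ O_l\hat V_l^\top V)$$
and fixing all other coordinates. This action preserves the prior. Let $\mathcal G$ be generated by $Y_{\mathcal D}$ and the orbit of $(U,V)$, and let $\mu$ be the invariant law on that orbit. The matrices $U^\top\hat U$ and $V^\top\hat V$ are $\mathcal G$-measurable. So is the high-probability event in Lemma 4(iii), on which we now work.

Given $Y_{\mathcal D}$, the density of $(U,V)$ relative to the prior is proportional to $\exp(\sum_js_j\hat u_j^\top M_{\mathcal D}\hat v_j)$. If we replace the singular values in each window by the largest one in that window, the exponent becomes constant on orbits. The replacement changes the exponent by at most $\omega_q\sqrt n$ times the nuclear norm of $M_{\mathcal D}$, that is, by at most $\omega_qn\operatorname{tr}\Lambda$. Consequently
$$\mathrm{KL}\{\mathcal L(U,V\mid\mathcal G)\,\|\,\mu\}\le2\omega_qn\operatorname{tr}\Lambda .$$

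Let $T=(X,Y_{\mathcal C},Y_{\mathcal R})$. By convexity, the divergence of $\mathcal L(T\mid U,V,Y_{\mathcal D})$ from the fixed law $\mathcal L(X,Z_{\mathcal C},Z_{\mathcal R})$ is at most
$$\tfrac12\mathbb E\|X\Lambda\|_F^2+\tfrac12\mathbb E\|W\Lambda\|_F^2=O(r+c).$$
This also bounds the mutual information between $T$ and $(U,V)$ given $\mathcal G$. With $\nu=\mathcal L(U,V\mid\mathcal G,T)$, the chain rule gives
$$\mathbb E[\mathrm{KL}(\nu\|\mu)\mid\mathcal G]\le2\omega_qn\operatorname{tr}\Lambda+O(r+c).$$

Let $V_*$ stack the matrices $\hat V_l^\top V$ for $l\le q$. By (I3), under $\mu$ it is sub-Gaussian with parameter $C_\Lambda/\{q(N-d+1)\}$, which is at most $2C_\Lambda/n$ for large $n$. By (I2),
$$\mathbb E\big[\|\mathbb E_\nu V_*\|_F^2\mid\mathcal G\big]\le8C_\Lambda\omega_q\operatorname{tr}\Lambda+o(1).$$

Since $\|V\|_F^2=d$, the exceptional event and the remaining coordinates of $\hat V_\perp^\top V$ contribute $o(1)$. Moreover, $\sigma(\mathcal F,X)\subseteq\sigma(\mathcal G,T)$. By Jensen's inequality, the limit superior in (10) is at most $8C_\Lambda\omega_q\operatorname{tr}\Lambda$. Letting $q\to\infty$ proves (10).

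*Step 2: the posterior of $X$.* Let $B_1=Y_{\mathcal C}\hat V$, $B_\perp=Y_{\mathcal C}\hat V_\perp$, and
$$\mathcal F_0=\sigma(B_1,Y_{\mathcal D},Y_{\mathcal R},U^\top\hat U,V^\top\hat V),\qquad\text{so that}\qquad\mathcal F=\sigma(\mathcal F_0,B_\perp).$$
The matrices $X$, $Z_{\mathcal C}\hat V$ and $Z_{\mathcal C}\hat V_\perp$ are independent of each other and of $(U,V,Y_{\mathcal D},Y_{\mathcal R})$.

We have $B_1=XF_n+Z_{\mathcal C}\hat V$, where $F_n=\Lambda V^\top\hat V$. Given $\mathcal F_0$, the rows of $X$ are therefore independent Gaussian vectors with covariance $\preceq G_1$, and the conditional mean of $X$ is
$$\bar X=B_1(I+F_n^\top G_1F_n)^{-1}F_n^\top G_1 .$$
Since $F_n=FO+o_{\mathbb P}(1)$, the law of large numbers gives $\bar X^\top\bar X/r\to\tilde G_1$ in probability.

Let $\Delta_n=\mathrm{KL}\{\mathcal L(X\mid\mathcal F)\|\mathcal L(X\mid\mathcal F_0)\}$. Its expectation is the mutual information between $X$ and $B_\perp$ given $\mathcal F_0$. This is at most the expected divergence of $\mathcal L(B_\perp\mid X,\mathcal F_0)$ from the standard Gaussian law. Now $B_\perp=X\Lambda V^\top\hat V_\perp+Z_{\mathcal C}\hat V_\perp$, so (I4) gives
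$$\mathbb E\Delta_n\le\tfrac12\lambda_1^2\,\mathbb E\Big[\|X\|_2^2\,\big\|\mathbb E[\hat V_\perp^\top V\mid\mathcal F,X]\big\|_F^2\Big]=o(r).$$
The last step uses Cauchy–Schwarz, $\mathbb E\|X\|_2^4=O(r^2)$, (10), and the bound $d$ on the second factor.

Put $\Xi=X-\bar X$. For every unit vector $u\in\mathbb R^r$, the vector $\Xi^\top u$ is $\|G_1\|_2$-sub-Gaussian given $\mathcal F_0$. By (I1) and (I2),
$$\mathbb E[\|\Xi^\top u\|_2^2\mid\mathcal F]\le4\|G_1\|_2(\Delta_n+d),$$
simultaneously for all $u$.

Exchanging rows and columns gives an $\mathcal F$-measurable $\bar W$ with $\bar W^\top\bar W/c\to\tilde G_2$, and the same kind of bound for $\Upsilon=W-\bar W$. Thus
$$\|\mathbb E[\Xi\Xi^\top\mid\mathcal F]\|_2=o_{\mathbb P}(r),\qquad\|\mathbb E[\Upsilon\Upsilon^\top\mid\mathcal F]\|_2=o_{\mathbb P}(c).\tag{11}$$

*Step 3: the conditional law of $Y_{\mathcal S}$.* Let $\bar M=n^{-1/2}\bar X\Lambda\bar W^\top$. It is $\mathcal F$-measurable, and $\|\bar M\|_F^2\to\psi_*$ in probability. The residual
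$$\xi=M_{\mathcal S}-\bar M=n^{-1/2}(\Xi\Lambda W^\top+\bar X\Lambda\Upsilon^\top)$$
satisfies $\|\xi\|_F=O_{\mathbb P}(1)$, because $rc=O(n)$.

Let $\xi'$ be a copy of $\xi$ drawn independently given $\mathcal F$. Conditioning on $(\mathcal F,\xi')$ and using (11), we get $\|\Xi^\top\xi'\|_F=o_{\mathbb P}(\sqrt r)$ and $\|\xi'\Upsilon\|_F=o_{\mathbb P}(\sqrt c)$. Hence
$$|\langle\xi,\xi'\rangle|\le\lambda_1n^{-1/2}\big(\|W\|_F\|\Xi^\top\xi'\|_F+\|\bar X\|_F\|\xi'\Upsilon\|_F\big)=o_{\mathbb P}(1).$$

For fixed $t$, put $\xi_t=\xi\mathbf 1\{\|\xi\|_F\le t\}$, and define $\xi_t'$ likewise. The $\chi^2$-divergence of $\mathcal L(\xi_t+Z_{\mathcal S}\mid\mathcal F)$ from $\mathcal L(Z_{\mathcal S})$ is $\mathbb E[e^{\langle\xi_t,\xi_t'\rangle}\mid\mathcal F]-1$. Its expectation tends to zero by bounded convergence. The truncation costs at most $\mathbb P(\|\xi\|_F>t)$ in expected total variation. Letting $n\to\infty$ and then $t\to\infty$ gives
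$$\mathbb E\,\mathrm{TV}\{\mathcal L(Y_{\mathcal S}\mid\mathcal F),\ \mathcal N(\bar M,I)\}\to0.\tag{12}$$

*Step 4: the power bound.* Let $\alpha_n$ be the rejection probability of $\Psi_n$ given $Y_{-\mathcal S}$, when $Y_{\mathcal S}$ is replaced by independent standard Gaussian noise. Setting $M_{\mathcal S}$ to zero produces a null parameter and leaves the law of $Y_{-\mathcal S}$ unchanged. Hence $\mathbb E\alpha_n\le\alpha$.

By (12) and the Neyman–Pearson lemma, applied conditionally on $\mathcal F$, the average power is at most
$$\mathbb E\,\Phi\{\Phi^{-1}(\alpha_n)+\|\bar M\|_F\}+o(1)=\mathbb E\,\Phi\{\Phi^{-1}(\alpha_n)+\sqrt{\psi_*}\}+o(1).$$
The map $x\mapsto\Phi\{\Phi^{-1}(x)+\sqrt{\psi_*}\}$ is increasing and concave on $[0,1]$. By Jensen's inequality, the right side is at most $\Phi(\sqrt{\psi_*}-z_\alpha)+o(1)$. $\square$
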